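# Competing Networks Need Exact Averaging to Learn Monotone Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two competing networks can learn the Nash equilibrium of a strongly monotone game by diffusion with a constant step size. We determine when strong monotonicity can be dropped. We consider all time-invariant linear strategies that reach agreement once the gradients are switched off, with any finite memory and any number of gradient evaluations per iteration. A strategy that converges on every smooth monotone game exists if, and only if, each team makes enough exchanges per iteration to average exactly. This number is the degree of the minimal polynomial of its combination matrix, minus one. With fewer exchanges, every strategy with every step size diverges exponentially on some game with scalar bilinear team costs, from every initial point other than the equilibrium. The same threshold governs strongly monotone games with condition number $\kappa$. When only the step size is tuned, the optimal iteration complexity is of order $\kappa^{4/3}$ below the threshold and of order $\kappa$ otherwise.**

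***Index Terms*—Competing networks, diffusion learning, monotone games, finite-time consensus, lower bounds**

## I. Introduction

An adaptive network repeats one fixed rule with a constant step size, which lets it keep learning when its environment changes [1]. Zhao, Cai, and Sayed [2] showed that two such networks can compete. If the game is strongly monotone, their diffusion strategy approaches the Nash equilibrium with mean-square error $O(\mu)$ for small step sizes $\mu$, even when the local costs are nonconvex. They left open how far the condition on the gradient operator can be weakened. The natural target is plain monotonicity, which covers bilinear games and all convex-concave zero-sum games.

Results for cooperative networks suggest that a better algorithm should reach this target. EXTRA [3], exact diffusion [4], and gradient tracking [5] remove the bias of diffusion with one or two exchanges per iteration, also for nonconvex costs [6]. The work [7] solves monotone problems with one exchange and a constant step size, provided that *every local* operator is monotone. The work [8] attains complexity linear in the condition number $\kappa$ under local strong monotonicity. For extragradient with gradient tracking, the work [9] proves a bound of order $\kappa^{4/3}$. The work [10] reduces the iteration count to order $\kappa$ by making order $\log\kappa$ exchanges per iteration.

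Competition between networks is studied in [11]–[15]. The work [11] operates in continuous time, and the work [12] uses decaying step sizes. The work [13] introduces the adaptive formulation. The work [14] extends [2] to sparser cross-team graphs but keeps strong monotonicity, and the work [15] computes the resulting bias for quadratic games. For merely monotone games with one agent per player, the work [16] obtains convergence with time-varying parameters. The impossibility results closest to ours, in [5] and [17], concern minimization algorithms with too little memory, and one more stored vector circumvents them.

This paper identifies an obstruction that no amount of memory removes. It makes three contributions:

1. We find, for every pair of networks, the exact number of exchanges per iteration that a time-invariant linear strategy needs to learn all monotone games (Theorem 3). For a team of $K$ agents whose combination matrix has distinct eigenvalues, the number is $K-1$, however well connected the team is.
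2. Below this number, we prove that every strategy diverges exponentially on a bilinear game. It also suffers arbitrarily large errors on games that satisfy all the assumptions of [2] (Theorem 1).
3. We show that $4/3$ is the exact complexity exponent below the threshold. No strategy beats it by tuning its step size, and a diffusion strategy with one exchange attains it (Theorems 2 and 3).

The lower bounds are the main contribution. The matching algorithms combine known components, credited below.

## II. Problem Formulation

### A. Two-Network Game Setting

We use the model of [2]. Teams $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$ have $K_1$ and $K_2$ agents and control $x\in\mathbb R^{M_1}$ and $y\in\mathbb R^{M_2}$. Write $z=(x,y)$. Team $t$ minimizes $J^{(t)}$ over its own variable, where

$$J^{(t)}(z)\triangleq\sum_{k\in\mathcal N^{(t)}}p_kJ_k(z),\qquad F(z)\triangleq\begin{bmatrix}\nabla_xJ^{(1)}(z)\\ \nabla_yJ^{(2)}(z)\end{bmatrix}.\tag{1}$$

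**Assumption 1 (Monotonicity and smoothness).** *Each $\nabla J_k$ is $L$-Lipschitz, $F$ has a zero $z^\star$, and for some $\nu\in[0,L]$,*

$$\langle F(z)-F(z'),z-z'\rangle\ge\nu\|z-z'\|^2\quad\text{for all }z,z'.\tag{2}$$

We denote this class of games by $\mathcal G(L,\nu)$ and set $\kappa=L/\nu$ when $\nu>0$. Condition (2) makes each team cost convex in its own variable, so the zeros of $F$ are the Nash equilibria. As in [2], [14], the local costs need not be convex.

### B. Network Formulation

**Assumption 2 (Connectivity).** *The within-team matrices $A^{(t)}=[a_{\ell k}]$ are primitive and left-stochastic. Their Perron vectors $p^{(t)}$, normalized to sum to one, supply the weights in (1). The cross-team matrices $C^{(12)},C^{(21)}$, with entries $c_{\ell k}$, are left-stochastic.*

Let $W_t=A^{(t)\top}$ and $\mathcal V_t=\{v\in\mathbb C^{K_t}:p^{(t)\top}v=0\}$. Define

$$d_t^\star\triangleq\deg\big(\text{minimal polynomial of }A^{(t)}\big)-1.\tag{3}$$

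The following fact underlies finite-time consensus [18], [19].

**Lemma 1** (Exact averaging)**.** *No nonzero polynomial $\pi$ of degree below $d_t^\star$ has $\pi(W_t)=0$ on $\mathcal V_t$. Some real polynomial $\pi_t$ of degree $d_t^\star$ satisfies $\pi_t(W_t)=\mathbb 1p^{(t)\top}$.*

*Proof.* The subspaces $\operatorname{span}\{\mathbb 1\}$ and $\mathcal V_t$ are invariant and complementary, and the eigenvalue $1$ is simple. Hence the minimal polynomial of $W_t$ on $\mathcal V_t$ has degree $d_t^\star$ and does not vanish at $1$. Divide it by its value there to obtain $\pi_t$. ☐

Since $\mathbb 1p^{(t)\top}$ has no zero entry, $d_t^\star$ is at least the diameter of the team's graph.

## III. Algorithm Development

### A. Linear Strategies

We view an algorithm as a linear system in feedback with the gradients, as in [17], but we do not restrict its size.

**Definition 1 (Linear strategy).** Each agent has finitely many $x$-registers in $\mathbb R^{M_1}$ and $y$-registers in $\mathbb R^{M_2}$. A *strategy* is a finite list of instructions, executed in order at each iteration $i\ge0$. Each instruction is carried out simultaneously by all agents of one team. For an agent $k$ of Team 1, it writes one of the following into a register of the matching type:

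1. *Local step:* a fixed real linear combination of the agent's registers of that type.
2. *Gradient:* $\mu\nabla_xJ_k(x,y)$, where the *query* $(x,y)$ is read from two of its registers.
3. *Exchange:* $\sum_{\ell\in\mathcal N^{(1)}}a_{\ell k}v_\ell$, where $v$ is a specified register.
4. *Observation:* $\sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}v_\ell$, where $v$ is a specified $y$-register of Team 2.

Team 2 has the same options with the teams and the variables interchanged. Registers start at fixed multiples of the corresponding block of a common point $z_0=(x_0,y_0)$. We require all queries to equal $z_0$ if all gradient instructions return zero.

Let $d_t$ be the number of exchanges per iteration that Team $t$ applies to registers of its own variable. All other instructions are free, and the coefficients may be designed with full knowledge of both networks.

The definition contains the algorithm of [2]. It also contains combinations of extragradient, optimism, momentum, local updates, and multiple gossip rounds with the corrections of [3]–[5]. A periodic schedule is covered by treating one period as an iteration.

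A *port* $m=(a,k)$ consists of a gradient instruction $a$ and an agent $k$ executing it. Let $\mathcal P_t$ be the set of ports of Team $t$. Denote the query at port $m$ by $z_{m,i}=(x_{m,i},y_{m,i})$ and the value written by $g_{m,i}$. By linearity,

$$x_{m,i}=x_0-\sum_{n=0}^i\sum_{m'\in\mathcal P_1}h_{mm'}(n)\,g_{m',i-n},\tag{4}$$

and likewise for $y_{m,i}$ with $\mathcal P_2$ in place of $\mathcal P_1$. The scalars $h_{mm'}(n)$ depend neither on $\mu$ nor on the costs.

### B. Optimistic Exact Diffusion

Our upper bounds use a damped form of exact diffusion [4], driven by optimistic gradients [20], [21]. Optimism was combined with diffusion in [22] and with EXTRA in [7].

**Algorithm 1** (agent $k$ of Team 1; Team 2 is symmetric)**.** Set $x_{k,0}=x_0$ and $s_{k,0}=g_{k,-1}=0$. For $i\ge0$:

$$\begin{aligned}
y_{k,i}&=\textstyle\sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}\,y_{\ell,i}&&\text{(observe)}\\
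g_{k,i}&=\mu\nabla_xJ_k(x_{k,i},y_{k,i})\\
\phi_{k,i}&=x_{k,i}-2g_{k,i}+g_{k,i-1}-s_{k,i}&&\text{(adapt)}\\
x_{k,i+1}&=\textstyle\sum_{\ell\in\mathcal N^{(1)}}a_{\ell k}\,\phi_{\ell,i}&&\text{(combine)}\\
s_{k,i+1}&=s_{k,i}+\beta(\phi_{k,i}-x_{k,i+1})&&\text{(correct)}
\end{aligned}$$

Here $d_1=d_2=1$. We fix $\beta>0$ so that, for every eigenvalue $\lambda\ne1$ of $W_1$ or $W_2$, both roots $q$ of

$$(q-1)(q-\lambda)+\beta(1-\lambda)q\tag{5}$$

lie in the open unit disc. Every small $\beta$ works, because the roots are $\lambda+O(\beta)$ and $1-\beta+O(\beta^2)$.

The *exact-averaging version* of Algorithm 1 applies $\pi_t(W_t)$ in the combination step. It uses $d_t^\star$ exchanges.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 3 (Admissible strategy).** *As $n\to\infty$, $h_{mm'}(n)$ tends to a limit $\rho_{m'}$ that does not depend on $m$, and $\sum_{m'\in\mathcal P_t}\rho_{m'}=1$ for $t=1,2$.*

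In words, after one gradient impulse the agents settle on a common point, and $\mu$ is the effective step size. For our zero-sum counterexamples, unequal positive sums reduce to this case by rescaling $x$ and $y$, which changes $L$ and $\nu$ by constant factors.

Gradients are exact everywhere except in Theorem 2, which allows the following noise.

**Assumption 4 (Gradient noise).** *Given the past, each gradient estimate is unbiased and has variance at most $\sigma^2$.*

Assumptions 2 and 3 are in force from now on. Constants denoted by $c$, $C$, or $O(\cdot)$ depend only on the strategy and the combination matrices.

### B. Structure of Linear Strategies

Set $\tilde h_{mm'}(0)=h_{mm'}(0)$, and $\tilde h_{mm'}(n)=h_{mm'}(n)-\rho_{m'}$ for $n\ge1$. These sequences obey linear recurrences and tend to zero, so $|\tilde h_{mm'}(n)|\le C\gamma^n$ for some $\gamma\in(0,1)$.

Define the *centroid* $z_{c,i}$ by $z_{c,0}=z_0$ and the first relation below. The second then follows from (4):

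$$x_{c,i+1}=x_{c,i}-\sum_{m\in\mathcal P_1}\rho_mg_{m,i},\qquad x_{m,i}-x_{c,i}=-\sum_{n=0}^i\sum_{m'\in\mathcal P_1}\tilde h_{mm'}(n)g_{m',i-n}.\tag{6}$$

The same relations hold for $y$ with $\mathcal P_2$. For $m=(a,k)\in\mathcal P_1$, put

$$\tau_a^x\triangleq\sum_{n\ge0}\sum_{m'\in\mathcal P_1}\tilde h_{mm'}(n),\qquad \tau_a^y\triangleq\sum_{n\ge0}\sum_{m'\in\mathcal P_2}\tilde h_{mm'}(n).\tag{7}$$

These numbers depend neither on $k$ nor on the matrices. Indeed, they describe the response to identical impulses at all ports of a team. Teammates then hold identical registers, so exchanges and observations merely copy values.

Write $W,p,\mathcal V$ for $W_1,p^{(1)},\mathcal V_1$, and let $\mathrm j=\sqrt{-1}$. The indices $a,a'$ range over the gradient instructions of Team 1, in order of execution.

**Lemma 2** (Transfer functions)**.** *The matrix $[h_{(a,k),(a',\ell)}(n)]_{k,\ell}$ is a polynomial $h_{aa'}(n;W)$ in $W$. As formal series in $\zeta$,*

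$$H_{aa'}(\zeta,\lambda)\triangleq\sum_{n\ge0}h_{aa'}(n;\lambda)\zeta^n=\frac{\Upsilon_{aa'}(\zeta,\lambda)}{\Delta(\zeta,\lambda)}.\tag{8}$$

*Here $\Upsilon_{aa'}$ and $\Delta$ are polynomials determined by the instruction list, of degree at most $d_1$ in $\lambda$, and $\Delta(0,\lambda)=1$. Moreover, $\rho_{(a,k)}=\rho_ap_k$ with $\sum_a\rho_a=1$, and $H_{aa'}(\zeta,1)-\rho_{a'}/(1-\zeta)$ is analytic for $|\zeta|<1/\gamma$.*

*Proof.* The $x$-registers of Team 1 receive nothing from observations. Regard the gradients and the results of the $d_1$ exchanges as two groups of inputs. Regard the vectors $x_0-x_{m,i}$ and the transmitted vectors as two groups of outputs. Every agent is then the same finite-dimensional linear system.

Its transfer blocks $P_{11},P_{12},P_{21},P_{22}$ are rational in the delay $\zeta$ and regular at $0$. The $d_1\times d_1$ matrix $P_{22}(0)$ is strictly lower triangular, since instructions are executed in order. Closing the exchange loop gives

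$$H=P_{11}+\lambda P_{12}(I-\lambda P_{22})^{-1}P_{21}$$

with $\lambda$ replaced by $W$. Cramer's rule yields (8) after the denominators in $\zeta$ are cleared.

Let $\rho_{a'}=\sum_\ell\rho_{(a',\ell)}$. Then $h_{aa'}(n;1)=p^\top h_{aa'}(n;W)\mathbb 1=\rho_{a'}+O(\gamma^n)$, which proves analyticity. Letting $n\to\infty$ in $p^\top h_{aa'}(n;W)=h_{aa'}(n;1)p^\top$ gives $\rho_{(a',\ell)}=\rho_{a'}p_\ell$. ☐

The next matrix measures how much an oscillating difference between local gradients displaces the queries. For real $\xi$, define

$$Q(\xi)\triangleq\sum_{a,a'}\rho_a\,e^{\mathrm j\xi(\tau^y_{a'}-\tau^y_a)}\sum_{n\ge0}e^{-\mathrm j\xi n}\big[\tilde h_{(a,k),(a',\ell)}(n)\big]_{k,\ell}.\tag{9}$$

**Lemma 3** (Unavoidable disagreement)**.** *The instruction list determines a frequency $\xi\in(0,\pi)$ and a nonzero polynomial $\Pi$ of degree at most $d_1$ with the following properties. For every $v\in\mathcal V$, we have $Q(\xi)v\in\mathcal V$, and $Q(\xi)v=0$ implies $\Pi(W)v=0$. In particular, if $d_1<d_1^\star$, then*

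$$w\triangleq Q(\xi)v\ne0\quad\text{for some }v\in\mathcal V.\tag{10}$$

*Proof.* The limit matrices $\rho_{a'}\mathbb 1p^\top$ vanish on $\mathcal V$. On this subspace the bracket in (9) therefore equals $h_{aa'}(n;W)$, which preserves $\mathcal V$. With $\zeta=e^{-\mathrm j\xi}$, relation (8) gives $\Delta(\zeta,W)Q(\xi)v=\Pi(W)v$, where

$$\Pi(\lambda)\triangleq\sum_{a,a'}\rho_ae^{\mathrm j\xi(\tau^y_{a'}-\tau^y_a)}\Upsilon_{aa'}(\zeta,\lambda).$$

The polynomial $\Delta(\cdot,1)$ is nonzero, so $\Delta(\zeta,1)\neq0$ for small $\xi>0$. By Lemma 2, as $\xi\downarrow0$,

$$\frac{(1-\zeta)\Pi(1)}{\Delta(\zeta,1)}=\sum_{a,a'}\rho_ae^{\mathrm j\xi(\tau^y_{a'}-\tau^y_a)}(1-\zeta)H_{aa'}(\zeta,1)\longrightarrow\Big(\sum_a\rho_a\Big)^2=1.$$

Thus $\Pi\ne0$ for small $\xi>0$. Fix such a $\xi$. Lemma 1 now gives (10). ☐

Until the end of Section IV-C, we take $M_1=M_2=1$ and identify $z$ with $x+\mathrm jy$.

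**Lemma 4** (Slow motion)**.** *There are $C_0,\Lambda_0>0$ such that, if $\Lambda\le\Lambda_0$ and $|g_{m,i}|\le\Lambda|z_{m,i}|$ for all $m,i$, then*

$$|z_{m,i}-z_{c,i}|+|z_{c,i+1}-z_{c,i}|\le C_0\Lambda|z_{c,i}|,\qquad |z_{c,i+1}|\ge\sqrt\gamma\,|z_{c,i}|.\tag{11}$$

*Proof.* Let $R_i=\max_m|z_{m,i}|$. By (6),

$$|z_{c,i+1}-z_{c,i}|\le C\Lambda R_i,\qquad |z_{m,i}-z_{c,i}|\le C\Lambda\sum_{n=0}^i\gamma^nR_{i-n}.$$

Suppose that $R_n\le2|z_{c,n}|$ for all $n<i$. For small $\Lambda$, the first bound gives $|z_{c,n+1}|\ge\sqrt\gamma|z_{c,n}|$ for $n<i$. Hence $R_{i-n}\le2\gamma^{-n/2}|z_{c,i}|$ for $n\ge1$. The second bound then gives

$$R_i\le|z_{c,i}|+C\Lambda R_i+\frac{2C\Lambda}{1-\sqrt\gamma}|z_{c,i}|.$$

So $R_i\le2|z_{c,i}|$ for small $\Lambda$. This closes the induction, and (11) follows from the same two bounds. ☐

**Lemma 5** (Large step sizes)**.** *There is $s_0\ge1$ such that, if $\mu L>s_0$ and $x_0\ne0$, the queries are unbounded when all costs equal $\frac L2(x^2-y^2)$ in Team 1 and its negative in Team 2.*

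*Proof.* Let $s=\mu L$ and $H=[H_{aa'}(\zeta,1)]$. Teammates agree at all times. The first $x$-query has generating function $x_0\Psi(\zeta,s)/(1-\zeta)$, where $\Psi=[(I+sH)^{-1}\mathbb 1]_1$.

Write $\Psi=\Psi_1/\Psi_2$ with coprime polynomials in $(\zeta,s)$. The denominator divides $\det(\Delta(\zeta,1)I+s\Upsilon(\zeta,1))$. This determinant equals $1$ at $\zeta=0$, where $H$ is strictly lower triangular. We may thus assume $\Psi_2(0,s)=1$.

By Lemma 2, $(1-\zeta)^nH^n\mathbb 1\to\mathbb 1$ as $\zeta\to1$. Every power of $s$ therefore occurs in the expansion of $\Psi$, so $\Psi_2$ depends on $s$. Some coefficient of $\Psi_2(\cdot,s)$ then tends to infinity in modulus as $s\to\infty$.

A polynomial of degree at most $n$ with constant term $1$ and no zero in the open unit disc has coefficients bounded by $2^n$. Hence $\Psi_2(\cdot,s)$ has a zero in that disc for all large $s$. Coprime polynomials in two variables have finitely many common zeros, so this zero is a pole of $\Psi$ for all large $s$. ☐

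### C. A Destabilizing Game

Assume (10). On a weak bilinear game the centroid rotates by an angle $\omega$ per iteration, and any strategy damps this rotation at rate only $O(\omega^2)$. We add ripples of curvature $\varepsilon$ to the scaled local costs $\mu J_k$, chosen to cancel in the team cost. The ripples displace the agents from one another, so their gradients no longer cancel. What remains is a push of order $\varepsilon^2\omega$, which dominates the damping when $\varepsilon^2/\omega$ is large. The calculation below is a discrete form of classical second-order averaging [23].

With $\xi,v,w$ from (10), define for $U=u+\mathrm jY$ and $k\in\mathcal N^{(1)}$

$$\psi_k(u)=v_k\sin u-w_k\cos u,\qquad \varphi_k(U)=\operatorname{Re}\big[\psi_k(u)e^{\mathrm j\xi Y}\big].$$

Since $v,w\in\mathcal V$, we have $\sum_kp_k\psi_k=0$. Let $D_\theta=\cos\theta\,\partial_u-\sin\theta\,\partial_Y$ be the derivative in the direction $e^{-\mathrm j\theta}$, and let

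$$\Omega_a(\theta)=e^{-\mathrm j\theta}\big(-\tau^x_a\sin\theta+\mathrm j\tau^y_a\cos\theta\big).$$

For $m=(a,k)\in\mathcal P_1$ and $n\in\{1,2\}$, we have $(D_\theta^n\varphi_k)(U+\Omega_a(\theta))=\operatorname{Re}[\psi^{[n]}_m(u,\theta)e^{\mathrm j\xi Y}]$, where

$$\psi_m^{[n]}(u,\theta)\triangleq e^{\mathrm j\xi\operatorname{Im}\Omega_a(\theta)}\big[(\cos\theta\,\partial_u-\mathrm j\xi\sin\theta)^n\psi_k\big]\big(u+\operatorname{Re}\Omega_a(\theta)\big).$$

Define the following smooth functions of $(u,\theta)$, which are $2\pi$-periodic in both variables:

$$\hat\psi_m=\sum_{n\ge0}\sum_{m'\in\mathcal P_1}\tilde h_{mm'}(n)e^{-\mathrm j\xi n}\psi^{[1]}_{m'},$$

$$f=\frac{\cos\theta}2\operatorname{Re}\sum_{m\in\mathcal P_1}\rho_m\overline{\psi^{[2]}_m}\,\hat\psi_m,\qquad f_2=\frac{\cos\theta}2\sum_{m\in\mathcal P_1}\rho_m\psi^{[2]}_m\hat\psi_m.$$

At $(0,0)$ we have $\psi^{[1]}_{(a,k)}=e^{\mathrm j\xi\tau_a^y}v_k$ and $\psi^{[2]}_{(a,k)}=e^{\mathrm j\xi\tau_a^y}w_k$. Therefore

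$$f(0,0)=\tfrac12\operatorname{Re}\sum_kp_k\overline{w_k}\,[Q(\xi)v]_k=\tfrac12\sum_kp_k|w_k|^2>0.\tag{12}$$

Put $f_0=f(0,0)/2$ and choose $\alpha\in(0,\pi)$ with $f\ge f_0$ on $[-\alpha,\alpha]^2$. Fix a smooth $2\pi$-periodic function $\chi\ge0$ of mean one that vanishes outside $[-\alpha,\alpha]+2\pi\mathbb Z$.

The construction has two positive integer parameters, $n_0$ and $N$. Set

$$S(\theta)=f_0\Theta\int_0^\theta\chi^2,\qquad \omega=\xi/N,\qquad \varepsilon=\sqrt{\Theta\omega},\tag{13}$$

where $\Theta>0$ is chosen so that $S(2\pi)=2\pi n_0$. Then $S(\theta)-n_0\theta$ is periodic. We will fix $n_0$ first and then take $N$ large. **Constants in $O_*(\cdot)$ may depend on $n_0$, while those in $O(\cdot)$ may not.** Neither depends on $N,\mu,\nu,z_0$, or $i$. Note that $\omega=O_*(\varepsilon^2)$.

Let $\chi_0$ be either the constant $1$ or a translate of a fixed smooth compactly supported function. For $\log z=\log|z|+\mathrm j\theta$, define

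$$\Phi_k(z)=\varepsilon\omega^2|z|^2B(z)\,\varphi_k\big(\omega^{-1}\log z-S(\theta)\big),\qquad B(z)=\chi_0(\log|z|)\chi(\theta),\tag{14}$$

and $\Phi_k(0)=0$. This is single-valued, because adding $2\pi$ to $\theta$ changes $u$ by $-2\pi n_0$ and $\xi Y$ by $2\pi N$. For $0\le\mu\nu\le\omega^2$, the local costs are

$$\mu J_k=\begin{cases}\ \ \,\omega xy+\frac{\mu\nu}2(x^2-y^2)+\Phi_k,&k\in\mathcal N^{(1)},\\[2pt] -\omega xy-\frac{\mu\nu}2(x^2-y^2),&k\in\mathcal N^{(2)}.\end{cases}\tag{15}$$

Since $\sum_kp_k\Phi_k=0$, this game is zero-sum, satisfies (2), and has the unique equilibrium $z^\star=0$. Differentiating (14) in polar coordinates gives

$$\partial_x\Phi_k(z)=\varepsilon\omega|z|\Big[B(z)(D_\theta\varphi_k)\big(\omega^{-1}\log z-S(\theta)\big)+O_*(\omega)\Big],\tag{16}$$

$$\|\nabla\Phi_k(z)\|=O_*(\varepsilon\omega)|z|,\qquad \|\nabla^2\Phi_k(z)\|=O_*(\varepsilon)\quad(z\ne0).\tag{17}$$

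Hence every $\mu\nabla J_k$ is $O_*(\varepsilon)$-Lipschitz on the plane. For large $N$, Lemma 4 applies with $\Lambda=2\omega$.

Let $z_0\ne0$. Write $z_{c,i}=r_ie^{\mathrm j\theta_i}$, with the angles chosen so that $\theta_{i+1}-\theta_i=O(\omega)$. Set

$$Z_i=X_i+\mathrm jY_i=\frac{\log r_i+\mathrm j\theta_i}{\omega},\qquad u_i=X_i-S(\theta_i),\qquad B_i=B(z_{c,i}).$$

Let $i_0=O(\log(1/\omega))$ be the least integer with $\gamma^{i_0}\le\omega$.

**Lemma 6** (Learning dynamics)**.** *For large $N$ and $i\ge2i_0$, we have $Y_{i+1}-Y_i=1+O_*(\varepsilon^2)$ and*

$$X_{i+1}-X_i=\varepsilon^2B_i^2\Big(f(u_i,\theta_i)+\operatorname{Re}\big[f_2(u_i,\theta_i)e^{2\mathrm j\xi Y_i}\big]\Big)+O(\omega)+O_*(\varepsilon^3).\tag{18}$$

*Proof.* *Step 1: the centroid.* For $m=(a,k)\in\mathcal P_1$, let $e_{m,i}=\partial_x\Phi_k(z_{m,i})/(\omega r_i)$. This is $O_*(\varepsilon)$, so its modulus is at most $1$ for large $N$. By (11) and (15),

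$$g_{m,i}=\begin{cases}\omega r_i\big(\sin\theta_i+e_{m,i}+O(\omega)\big),&m\in\mathcal P_1,\\ \omega r_i\big(-\cos\theta_i+O(\omega)\big),&m\in\mathcal P_2.\end{cases}\tag{19}$$

Insert this into the centroid recursion, divide by $z_{c,i}$, and take logarithms:

$$Z_{i+1}-Z_i=\mathrm j-e^{-\mathrm j\theta_i}\sum_{m\in\mathcal P_1}\rho_me_{m,i}+O(\omega).\tag{20}$$

In particular, at every step, $u_{i+1}-u_i=O_*(\varepsilon)$ and $Y_{i+1}-Y_i=1+O_*(\varepsilon)$.

*Step 2: the queries.* By (11), $|z_{c,i-n}-z_{c,i}|=O(\omega n\gamma^{-n/2})r_i$. In (19) at time $i-n$, we may therefore replace $(r_{i-n},\theta_{i-n})$ by $(r_i,\theta_i)$, with error $O(\omega^2(n+1)\gamma^{-n/2})r_i$. These errors are summable against $\tilde h$. For $i\ge i_0$, the tails $n>i$ of (7) are $O(\omega)$. Thus (6) gives, for $m=(a,k)\in\mathcal P_1$,

$$z_{m,i}-z_{c,i}=\omega r_i\big(-\tau^x_a\sin\theta_i+\mathrm j\tau^y_a\cos\theta_i+\delta_{m,i}+O(\omega)\big),$$

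where

$$\delta_{m,i}\triangleq-\sum_{n=0}^i\sum_{m'\in\mathcal P_1}\tilde h_{mm'}(n)e_{m',i-n}=O_*(\varepsilon)\tag{21}$$

is real. Equivalently,

$$\omega^{-1}\log z_{m,i}=Z_i+\Omega_a(\theta_i)+e^{-\mathrm j\theta_i}\delta_{m,i}+O(\omega).$$

Substitute this into (16). The slowly varying quantities $|z|$, $B$, $D_\theta$, and $S$ may be evaluated at the centroid, with error $O_*(\varepsilon\omega)$ in $e_{m,i}$. A Taylor expansion in $\delta_{m,i}$ then yields

$$e_{m,i}=\varepsilon B_i\operatorname{Re}\big[\psi^{[1]}_me^{\mathrm j\xi Y_i}\big]+\varepsilon B_i\,\delta_{m,i}\operatorname{Re}\big[\psi^{[2]}_me^{\mathrm j\xi Y_i}\big]+O_*(\varepsilon^3).\tag{22}$$

Here and below, omitted arguments are $(u_i,\theta_i)$.

*Step 3: the net push.* Let $i\ge2i_0$ and $n\le i_0$. Apply (22) at time $i-n$ and use the increment bounds of Step 1:

$$e_{m',i-n}=\varepsilon B_i\operatorname{Re}\big[\psi^{[1]}_{m'}e^{\mathrm j\xi(Y_i-n)}\big]+O_*\big((n+1)\varepsilon^2\big).$$

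The terms with $n>i_0$ contribute $O_*(\varepsilon\omega)$ to (21) and to $\varepsilon\hat\psi_m$. Hence

$$\delta_{m,i}=-\varepsilon B_i\operatorname{Re}\big[\hat\psi_me^{\mathrm j\xi Y_i}\big]+O_*(\varepsilon^2).$$

Now sum (22) with the weights $\rho_m=\rho_ap_k$. The first term cancels exactly, because $\sum_kp_k\psi_k=0$ and $\Omega_a$ does not depend on $k$. We obtain

$$\sum_{m\in\mathcal P_1}\rho_me_{m,i}=-\varepsilon^2B_i^2\sum_{m\in\mathcal P_1}\rho_m\operatorname{Re}\big[\psi^{[2]}_me^{\mathrm j\xi Y_i}\big]\operatorname{Re}\big[\hat\psi_me^{\mathrm j\xi Y_i}\big]+O_*(\varepsilon^3).$$

Substitute into (20) and use $2\operatorname{Re}z\operatorname{Re}z'=\operatorname{Re}(\bar zz')+\operatorname{Re}(zz')$. The real and imaginary parts give the two claims. ☐

The function $f$ need not be positive everywhere, or even on average. The shift $S$ overcomes this: it moves the ripple pattern outward, and the strips on which $f\ge f_0$ carry the centroid along.

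**Lemma 7** (Outward drift)**.** *There is $n_0$ such that the following holds for all large $N$. If $i\le i'$ and $\chi_0(\log r_n)=1$ for $i\le n<i'$, then*

$$r_{i'}\ge\tfrac34\,e^{\omega^2(i'-i)}\,r_i.\tag{23}$$

*Proof.* Consider a step $n\ge2i_0$ with $B_n=\chi(\theta_n)$. By (13) and Lemma 6,

$$S(\theta_{n+1})-S(\theta_n)=f_0\varepsilon^2\chi(\theta_n)^2+O_*(\varepsilon^4).$$

With $f$ and $f_2$ evaluated at $(u_n,\theta_n)$, it follows that

$$u_{n+1}-u_n=\varepsilon^2\chi(\theta_n)^2\Big(f-f_0+\operatorname{Re}\big[f_2e^{2\mathrm j\xi Y_n}\big]\Big)+O(\omega)+O_*(\varepsilon^3).$$

Since $0<\xi<\pi$, we can define

$$V_n\triangleq\int_0^{u_n}\chi\;-\;\varepsilon^2\chi(u_n)\chi(\theta_n)^2\operatorname{Re}\frac{f_2(u_n,\theta_n)e^{2\mathrm j\xi Y_n}}{e^{2\mathrm j\xi}-1}.$$

The quantities $u_{n+1}-u_n$, $\theta_{n+1}-\theta_n$, and $Y_{n+1}-Y_n-1$ are all $O_*(\varepsilon^2)$. The integral therefore changes by $\chi(u_n)(u_{n+1}-u_n)+O_*(\varepsilon^4)$. The change in the second term cancels the oscillating part of this increment up to $O_*(\varepsilon^4)$. Thus

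$$V_{n+1}-V_n=\varepsilon^2\chi(u_n)\chi(\theta_n)^2(f-f_0)+O(\omega)+O_*(\varepsilon^3).$$

The first term is nonnegative by the choice of $\chi$. The last has modulus at most $\omega$ for large $N$. Hence $V_{n+1}-V_n\ge-C_1\omega$, where **$C_1$ does not depend on $n_0$**.

Fix $n_0\ge2C_1+2$. Because $\chi$ has mean one, $V_n=X_n-n_0\theta_n+O_*(1)$. Also $\theta_{n+1}-\theta_n\ge\omega/2$. Summing from $i\ge2i_0$ gives

$$X_{i'}-X_i\ge(n_0/2-C_1)\,\omega(i'-i)-O_*(1).$$

Multiplying by $\omega$, we get $\log(r_{i'}/r_i)\ge\omega^2(i'-i)-O_*(\omega)$. If $i<2i_0$, the steps before $2i_0$ add an error $O(\omega i_0)$ by (11). Both errors vanish as $N\to\infty$, which proves (23). ☐

### D. Main Results

**Theorem 1** (Divergence below the threshold)**.** *Consider an admissible strategy with $d_t<d_t^\star$ for some $t$. There is $c>0$ such that the following hold for all $\mu,L>0$, using games with scalar variables and team costs*

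$$J^{(1)}=-J^{(2)}=bxy+\tfrac\nu2(x^2-y^2),\qquad b\ne0.\tag{24}$$

*(a) Let $\Lambda=c\min\{1,\mu L\}^4$ and $0\le\nu\le\Lambda/\mu$. Some game of the form (24) in $\mathcal G(L,\nu)$ satisfies*

$$\|z_{m,i}-z^\star\|\ge\tfrac12e^{\Lambda i}\|z_0-z^\star\|\quad\text{for all }z_0,\ m,\ i.\tag{25}$$

*(b) For any $G,R>0$, there are $\nu>0$ and a game of the form (24) in $\mathcal G(L,\nu)$ with the following properties. Its local costs are infinitely differentiable, and their gradients differ from the gradient of their team cost by at most $G$ everywhere. If $\|z_0-z^\star\|\ge4R$, then $\|z_{m,i}-z^\star\|\ge R$ for all $m,i$.*

*Proof.* By symmetry we may take $t=1$; interchanging the teams only changes the sign of $b$. Lemma 3 gives (10). Fix $n_0$ as in Lemma 7, so that the constants in $O_*$ now depend only on the strategy and the matrices. Let $C_*\varepsilon$ bound the Lipschitz constants of the $\mu\nabla J_k$. Choose $N_*$ so that, for $N\ge N_*$, Lemma 7 holds and (11) gives $|z_{m,i}|\ge\frac23r_i$.

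(a) Take $\chi_0=1$ and the least $N\ge N_*$ with $C_*\varepsilon\le\mu L$. Since $\varepsilon$ is proportional to $N^{-1/2}$, we have $\varepsilon\ge c'\min\{1,\mu L\}$ for a constant $c'>0$. Thus $\omega^2=\varepsilon^4/\Theta^2\ge\Lambda$ for a suitable $c\le1$. In particular $\mu\nu\le\omega^2$, and (15) belongs to $\mathcal G(L,\nu)$. Inequality (23), started at time $0$, gives (25).

(b) Take $\chi_0(\log r)=1$ for $r\in[2R,4R]$ and $\chi_0(\log r)=0$ for $r\notin[R,8R]$, and let $\nu=\omega^2/\mu$. By (17), the gradient disagreement is $O_*(\varepsilon\omega)R/\mu$. For large $N$ it is at most $G$, and $C_*\varepsilon\le\mu L$.

Suppose $r_0\ge4R$ and that $i'$ is the first time with $r_{i'}<2R$. Let $i-1$ be the last earlier time with $r_{i-1}\ge4R$. Then $r_i\ge3R$ by (11), and $r_n\in[2R,4R]$ for $i\le n<i'$. Lemma 7 gives $r_{i'}\ge9R/4$, a contradiction. So $r_i\ge2R$ at all times. ☐

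Part (a) includes the bilinear case $\nu=0$. Averaging over time does not help, because a sequence with bounded running averages grows at most linearly. The games in part (b) satisfy every assumption of [2]. Thus, below the threshold, no strategy and step size admit a steady-state error bound that is uniform in $\nu>0$.

**Remark 1** (The spectrum must be known exactly)**.** The hypothesis $d_t<d_t^\star$ was used only to obtain (10). By Lemma 3, (10) also holds if some eigenvalue $\lambda\ne1$ of $W$ is not a root of $\Pi$: take $v$ to be its eigenvector. Each instruction list therefore tolerates at most $d_t$ particular values of these eigenvalues. Theorem 1 applies as soon as any other value occurs, however large $d_t$ is.

**Remark 2** (A single network)**.** Let Team 2 be a copy of Team 1, with identity cross-team matrices. Pairing each agent with its copy gives one network solving $\sum_kp_kF_k(z)=0$. Theorem 1 therefore also covers decentralized variational inequalities in which only the sum is monotone. The local monotonicity assumed in [7] cannot be replaced by monotonicity of the sum.

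For the upper bounds, let $E_0\triangleq\|z_0-z^\star\|+\max_k\|\nabla J_k(z_0)\|/L$.

**Theorem 2** (Mean-square-error stability)**.** *Both versions of Algorithm 1 are admissible. There are $c,C>0$ such that, under Assumptions 1, 2, and 4 with $\nu>0$, and for $\mu\le c\,\nu^{1/3}L^{-4/3}$, every agent satisfies*

$$\mathbb E\|z_{k,i}-z^\star\|^2\le C\Big(1-\frac{\mu\nu}2\Big)^iE_0^2+C\sigma^2\Big(\frac\mu\nu+\frac{\mu^2L^2}{\nu^2}\Big).\tag{26}$$

*For the exact-averaging version, $\mu\le c/L$ suffices.*

*Proof.* Translate so that $z^\star=0$. Let $\bar z_i$ and $\bar g_i$ stack the two teams' $p$-weighted averages of their own iterates and of the $g_{k,i}$. Gradients at negative times are zero. The weighted averages of the $s_{k,i}$ remain zero, so

$$\bar z_{i+1}=\bar z_i-2\bar g_i+\bar g_{i-1}.\tag{27}$$

*Step 1: disagreement.* Let $D_i=\max_k\|z_{k,i}-\bar z_i\|$ and $\delta_i=\max_k\|g_{k,i}-g_{k,i-1}\|$. Stack the variables of Team 1, let a tilde denote subtraction of the weighted average, and put $o_i=2g_i-g_{i-1}$. The pair $(\tilde x_i,\,s_i+\tilde o_{i-1})$ starts at zero. It obeys a linear recursion driven by $\tilde o_i-\tilde o_{i-1}$, with state matrix

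$$\begin{bmatrix}W&-W\\ \beta(I-W)&I-\beta(I-W)\end{bmatrix}\quad\text{on }\mathcal V\times\mathcal V.$$

The eigenvalues of this matrix are the roots of (5). The same holds for Team 2, and observations are convex combinations. Hence, for some $\gamma\in(0,1)$,

$$D_i\le C\sum_{n<i}\gamma^{i-n}\delta_n.\tag{28}$$

In the exact-averaging version, $D_i=0$. Relations (27) and (28) hold for arbitrary inputs $g$. Applied to an impulse, they prove admissibility with $\rho_k=p_k$. The centroid is $z_{c,i}=\bar z_i+\bar g_{i-1}$.

*Step 2: descent.* From $z_{c,i+1}=z_{c,i}-\bar g_i$,

$$\|z_{c,i+1}\|^2=\|z_{c,i}\|^2-2\langle\bar g_i,\bar z_i\rangle+\|\bar g_i-\bar g_{i-1}\|^2-\|\bar g_{i-1}\|^2.$$

The conditional mean of $\bar g_i$ is within $\sqrt2\mu LD_i$ of $\mu F(\bar z_i)$. By (2) and Young's inequality,

$$2\mathbb E\langle\bar g_i,\bar z_i\rangle\ge\mu\nu\,\mathbb E\|\bar z_i\|^2-\frac{2\mu L^2}\nu\mathbb ED_i^2.$$

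Also $\|\bar z_i\|^2\ge\frac12\|z_{c,i}\|^2-\|\bar g_{i-1}\|^2$. Let $\vartheta=1-\mu\nu/2$. Since $\mu\nu\le\mu L\le c$, we may assume $\mu\nu\le\frac12$ and $\vartheta\ge\sqrt\gamma$. Then

$$\mathbb E\|z_{c,i+1}\|^2\le\vartheta\,\mathbb E\|z_{c,i}\|^2-\tfrac12\mathbb E\|\bar g_{i-1}\|^2+2\mathbb E\delta_i^2+\frac{2\mu L^2}\nu\mathbb ED_i^2.\tag{29}$$

*Step 3: summation.* Fix $T\ge0$. Let $\Sigma_g,\Sigma_\delta,\Sigma_D$ be the sums over $0\le i\le T$ of $\mathbb E\|\bar g_{i-1}\|^2$, $\mathbb E\delta_i^2$, and $\mathbb ED_i^2$, each weighted by $\vartheta^{T-i}$. By (28) and the Cauchy–Schwarz inequality, $\Sigma_D\le C\Sigma_\delta$. For $i\ge1$, smoothness and (27) give

$$\mathbb E\delta_i^2\le C\mu^2L^2\,\mathbb E\big(\|\bar g_{i-1}\|^2+\|\bar g_{i-2}\|^2+D_i^2+D_{i-1}^2\big)+C\mu^2\sigma^2,$$

while $\mathbb E\delta_0^2\le C\mu^2(L^2E_0^2+\sigma^2)$. For small $\mu L$, it follows that

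$$\Sigma_\delta+\Sigma_D\le C\mu^2L^2(\Sigma_g+\Xi),\qquad \Xi\triangleq\vartheta^TE_0^2+\frac{\sigma^2}{\mu\nu L^2}.\tag{30}$$

Iterating (29) now gives

$$\mathbb E\|z_{c,T+1}\|^2+\tfrac12\Sigma_g\le\vartheta^{T+1}E_0^2+C\Big(\mu^2L^2+\frac{\mu^3L^4}\nu\Big)(\Sigma_g+\Xi).\tag{31}$$

For small $c$, the coefficient of $\Sigma_g$ on the right is at most $1/4$. Hence $\mathbb E\|z_{c,T+1}\|^2$, $\Sigma_g$, and $\Sigma_D$ are all bounded by the right side of (26) at $i=T$. Since $T$ is arbitrary and $\|z_{k,i}\|\le\|z_{c,i}\|+\|\bar g_{i-1}\|+D_i$, (26) follows.

When $D_i=0$, the term $\mu^3L^4/\nu$ is absent from (31), so $\mu\le c/L$ suffices. ☐

For a fixed strategy with exact gradients, let $T(L,\nu,\eta)$ be the least $T$ for which some step size guarantees

$$\|z_{m,i}-z^\star\|\le\eta E_0$$

for all $i\ge T$, all ports, all initial points, and all games in $\mathcal G(L,\nu)$. Set $T=\infty$ if no step size does so.

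**Theorem 3** (Exact threshold)**.** *Fix networks satisfying Assumption 2 and budgets $\bar d_1,\bar d_2\ge1$. Consider admissible strategies with $d_t\le\bar d_t$.*

*(a) For any $L>0$, there exist a strategy and a step size whose queries converge to a Nash equilibrium on every game in $\mathcal G(L,0)$, from every initial point, if, and only if,*

$$\bar d_1\ge d_1^\star\quad\text{and}\quad\bar d_2\ge d_2^\star.\tag{32}$$

*(b) Let $0<\eta\le1/4$. If (32) fails, every strategy has $T\ge c\,\kappa^{4/3}\log(1/\eta)$ for all large $\kappa$, and Algorithm 1 has $T\le C\kappa^{4/3}\log(1/\eta)$. If (32) holds, the same statements are true with $\kappa$ in place of $\kappa^{4/3}$ and with the exact-averaging version of Algorithm 1.*

*Proof.* (a) Necessity is Theorem 1(a) with $\nu=0$. For sufficiency, use the exact-averaging version. All queries equal $\bar z_i$, and for $i\ge1$,

$$\bar z_{i+1}=\bar z_i-2\mu F(\bar z_i)+\mu F(\bar z_{i-1}).$$

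By [21, Thm. 2.5], this recursion converges to a zero of $F$ from any two initial points, provided that $F$ is monotone, is $L_F$-Lipschitz, has a zero, and $0<\mu<1/(2L_F)$. Here $L_F\le\sqrt2L$, so $\mu=1/(3L)$ works.

(b) The upper bounds follow from Theorem 2 with $\sigma=0$. For the lower bounds, a step size that achieves a finite $T$ keeps the queries bounded on every game in $\mathcal G(L,\nu)$. Lemma 5 then gives $\mu L\le s_0$, so $\mu\nu\le s_0/\kappa$. If (32) fails, Theorem 1(a) also forces $\mu\nu>c(\mu L/s_0)^4$. This means

$$\mu\le C\nu^{1/3}L^{-4/3},\qquad\text{so that}\qquad\mu\nu\le C\kappa^{-4/3}.\tag{33}$$

Now give all agents of Team 1 the cost $\frac\nu2(x^2-y^2)$ and all agents of Team 2 its negative. Then $E_0\le2|z_0|$. For large $\kappa$, Lemma 4 applies with $\Lambda=\mu\nu$ and gives $|z_{m,i}|\ge(1-C_0\mu\nu)^{i+1}|z_0|$. Hence $T\ge c\log(1/\eta)/(\mu\nu)$, which proves both lower bounds. ☐

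Part (a) holds for every choice of the coefficients of a strategy. Part (b) concerns a fixed instruction list in which only $\mu$ varies with $\kappa$. It does not conflict with [10], where the list grows with $\kappa$.

## V. Illustrative Example

For a particular algorithm, the mechanism can already appear with quadratic costs. Let Team 1 have two agents with self-weights $3/4$, and let Team 2 be one agent observing their average. Run Algorithm 1 with $\beta=1$ on

$$\mu J_{1,2}=\omega xy\pm\varepsilon\big(\tfrac12x^2+xy\big),\qquad\mu J_3=-\omega xy.$$

Here $d_1=d_1^\star=1$, but the algorithm is not matched to the eigenvalue $1/2$, as in Remark 1. Write $x_{1,2}=\bar x\pm\tilde x$. A mode proportional to $q^i$, with $o=2-1/q$, satisfies

$$(q-1)\bar x=-o(\omega y+\varepsilon\tilde x),\qquad(q-1)y=o\omega\bar x,$$

$$(2q^2-2q+1)\tilde x=-(q-1)o\varepsilon(\bar x+y).$$

Substituting $q-1=o\omega s$ reduces these equations to

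$$s^2+1=\frac{o^2\varepsilon^2}{2q^2-2q+1}\,s(s+1).$$

For $\omega=O(\varepsilon^2)$ and small $\varepsilon$, the root near $\mathrm j$ is $s=\mathrm j+\frac12(1+\mathrm j)\varepsilon^2+O(\varepsilon^4)$. Therefore

$$|q|^2=1-\omega^2+\varepsilon^2\omega+O(\varepsilon^6).\tag{34}$$

The term $-\omega^2$ is the damping supplied by optimism, and $\varepsilon^2\omega$ is the push caused by disagreement. The choice $\omega=\varepsilon^2/2$ gives $|q|^2=1+\varepsilon^4/4+O(\varepsilon^6)$. This is the fourth-power growth rate of Theorem 1.

## VI. Conclusion

We determined when two competing networks can learn all smooth monotone games with an admissible time-invariant linear strategy. Each team must make enough exchanges per iteration to average exactly. Below this threshold, no finite memory, optimism, or bias correction prevents divergence, and step-size tuning achieves exactly the order $\kappa^{4/3}$ on strongly monotone games.

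The lower bounds use nonconvex local costs and a rule that is common to all members of a team. They do not cover aperiodic or random schedules, nonlinear updates, agent-specific routing, or the sparse cross-team graphs of [14].
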